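\documentclass{article}
\usepackage[hmargin=0.9in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tz}{\theta_0}
\newcommand{\tu}{\hat\theta_u}
\newcommand{\tb}{\hat\theta_b}
\newcommand{\tref}{\hat\theta_{\mathrm{ref}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\rMSE}{rMSE}

\title{Sharp Bounds on the Risks and Rewards of Combining Unbiased and Possibly Biased Estimators, without Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combining an unbiased estimator with a possibly biased one can reduce the mean-squared error (MSE) when the bias is small, at the price of a larger MSE elsewhere. Oberst et al.\ bounded this price for a plug-in combination without assuming normality. With known or sample covariances, their bound allows the MSE to grow by a factor of up to $2.25$.

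We replace this bound by the exact worst case for every known covariance matrix. The sharp universal factor is $1.4042\ldots$. With sample covariances, on the other hand, the plug-in combination does approach $2.25$, at every sample size.

We then remove this loss for sample averages. For any $\kappa>0$, we construct an estimator whose factor is at most $1+\kappa$ for every sample size, every bias and every distribution with finite, unknown variance. Under a slightly stronger moment condition, its limiting gain at zero bias is the largest that any equivariant estimator with this guarantee could achieve on normal data with known covariance. In particular, the factor $2.25$ can be lowered to $1.2$ while the limiting gain increases.
\end{abstract}

\section{Introduction}

Suppose that a parameter $\tz\in\R$ has two estimators: $\tu$, which is unbiased, and $\tb$, whose bias is unknown. A combination of the two should improve on $\tu$ when that bias is small, and should never be much worse than $\tu$. The second requirement is hardest to check when the estimators are far from normal, as in the following settings.

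\begin{example}[Trials with rare outcomes]\label{ex:trial}
A randomized trial gives $\tu$, and a confounded observational study gives $\tb$. If the trial records only a few events, then neither the normal approximation nor the estimated variance of $\tu$ is reliable, however many patients were enrolled.
\end{example}

\begin{example}[Surrogates for heavy-tailed outcomes]\label{ex:surrogate}
In an experiment on revenue, $\tu$ averages weighted outcomes, and $\tb$ averages weighted predictions from a surrogate. The estimators are dependent, and much of their variance may come from units too rare to appear in a typical sample.
\end{example}

\citet{Oberst} gave a finite-sample guarantee that covers such settings. Their \emph{reference estimator} plugs estimates into the MSE-optimal weighted average of $\tu$ and $\tb$. For a known covariance matrix, their main theorem bounds its MSE by $(1+r/2)^2\le 2.25$ times that of $\tu$, where $r$ is the absolute correlation between $\tu$ and $\tu-\tb$. Much better guarantees are available if the estimators are also exactly normal. The worst-case factor of the same estimator is then numerically about $1+0.25r^2$ \citep{CD}, and optimal combinations can be computed \citep{Bickel83,Bickel84,AKS}. In this paper we determine how much of the gap between these two kinds of guarantee is real.

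First, under the assumptions of \citet{Oberst}, we find the exact worst case $V(r)$ of the reference estimator for every known covariance matrix (Theorem~\ref{thm:sharp}). It is strictly below $(1+r/2)^2$ for all $r>0$, and its supremum is $1.4042\ldots$. The version with estimated covariances contains their theorem as a special case.

Second, we ask for the best estimator when $\tu$ and $\tb$ are sample averages with unknown covariance. Here the worst case of the reference estimator is exactly $2.25$ (Example~\ref{ex:rare}). We construct an estimator that meets any prescribed factor $1+\kappa$ in finite samples, for all distributions, and that asymptotically attains the optimal trade-off of the normal model (Theorem~\ref{thm:optimal}). Finally, we show that some sampling structure is needed for this. Given only a covariance matrix, each unit of gain costs at least $(1-r)/(2r)$ in the worst case, and this constant is sharp (Proposition~\ref{prop:rate}).

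\section{Statistical Framework}

\subsection{Setup: Two Estimators and their Difference}

Let $\sigma_u^2,\sigma_b^2,\sigma_{bu}$ be the variances and covariance of $\tu,\tb$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\rMSE(\hat\theta)=\|\hat\theta-\tz\|^2/\sigma_u^2$ for the relative MSE. Put
\[
D=\tu-\tb,\qquad \tau^2=\var(D)=\sigma_u^2+\sigma_b^2-2\sigma_{bu},\qquad
S=\frac{\sigma_u^2-\sigma_{bu}}{\tau},\qquad r=\frac{|S|}{\sigma_u}\in[0,1].
\]
Let $\hat\tau,\hat S$ be the same quantities computed from estimates $\hat\sigma_u^2,\hat\sigma_b^2,\hat\sigma_{bu}$. The reference estimator is
\begin{equation}\label{eq:ref}
\tref=\tu-\frac{\hat\sigma_u^2-\hat\sigma_{bu}}{D^2+\hat\tau^2}\,D=\tu-\hat S\,g_0(D/\hat\tau),
\qquad g_0(t)=\frac{t}{1+t^2}.
\end{equation}
This form of shrinkage goes back to \citet{Thompson}. Theorem~2 of \citet{Oberst} states that
\begin{equation}\label{eq:old}
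\|\tref-\tz\|\le\sigma_u+\tfrac12\|\hat S\|.
\end{equation}

\subsection{Limitations of the Plug-in Approach}

For the reference estimator, an improvement of \eqref{eq:old} has to account for the error in the estimated variances.

\begin{example}[A single event]\label{ex:rare}
Let $\tu,\tb$ be the averages of $n\ge2$ iid pairs $(X_i,Y_i)$. Use the unbiased sample covariance matrix divided by $n$, and set $\tref=\tu$ if $\hat\tau=0$. Then $\hat S^2\le\hat\sigma_u^2$, so \eqref{eq:old} gives $\rMSE(\tref)\le 9/4$.

Now let $X_i$ be Bernoulli$(p)$ and $Y_i=2/n$. If exactly one event occurs, then $\tu=\hat\tau=\hat S=1/n$ and $D=-1/n$, so $\tref=3/(2n)$. Therefore
\[
\rMSE(\tref)\ge(1-p)^{n-2}(3/2-np)^2\longrightarrow 9/4\qquad\text{as }p\to0 .
\]
The worst case is thus exactly $9/4$ for every $n$.
\end{example}

\section{Performance Curves under Normality}

\subsection{Definition}

A \emph{rule} is a measurable function $g:\R\to\R$. For a known covariance matrix, it defines the estimator $\tu-Sg(D/\tau)$. Throughout, $Z$ is standard normal.

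\begin{definition}
The \emph{normal performance curve} of $g$, and the \emph{optimal gain} for a budget $k>0$, are
\[
\Delta_g(b)=\E\big[(Z-g(b+Z))^2\big]-1,\qquad
G(k)=\sup\big\{-\Delta_g(0):\ \Delta_g(b)\le k\text{ for all }b\in\R\big\}.
\]
\end{definition}

If $(\tu,\tb)$ is normal and $b=\E[D]/\tau$, then regressing $\tu$ on $D$ gives
\begin{equation}\label{eq:normal}
\rMSE\big(\tu-Sg(D/\tau)\big)=1+r^2\Delta_g(b).
\end{equation}
Hence, among rules whose relative MSE never exceeds $1+\kappa$ under normality, the best relative MSE at zero bias is $1-r^2G(\kappa/r^2)$. The function $G$ is the value of the problem studied by \citet{Bickel83}, and it will be our benchmark. We check in Appendix~\ref{app:minor} that
\begin{equation}\label{eq:numbers}
-\Delta_{g_0}(0)=0.5329\ldots,\qquad G(1/5)>0.537,\qquad \liminf_{k\to0}G(k)/\sqrt k>0 .
\end{equation}

\subsection{Comparison to Earlier Analyses}

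One line of work finds optimal or nearly optimal trade-offs in the normal model with known covariance. It starts with \citet{HL}, \citet{EM} and \citet{Bickel83,Bickel84}. More recently, \citet{AKS} compute rules that adapt to an unknown bound on the bias, and \citet{LBD} develop confidence intervals. These recent papers justify the normal model by a large-sample approximation. Example~\ref{ex:rare} shows that such an approximation need not be uniform over distributions: the reference estimator has worst case about $1.25$ in the limit experiment \citep{CD}, but $2.25$ at every finite $n$.

A second line of work drops normality. \citet{Chen} obtain minimax rates up to logarithmic factors. \citet{Li} bound the MSE with remainder terms for the estimation of variances, and \citet{Yang} obtain rate-optimal bounds for a cross-validated weight under regularity conditions. We know of no earlier result that identifies the exact worst case in the setting of \eqref{eq:old}, or that attains the normal trade-off with a guarantee valid for all finite-variance distributions.

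Several of our tools are standard. Theorem~\ref{thm:sharp} is a moment problem in the tradition of \citet{KS}, and we read its extremal distributions off a symmetric matrix, as in \citet{GW}. Limiting the influence of single observations is familiar from robust mean estimation \citep{Catoni}. \citet{Fathi} use Stein's method to extend risk calculations for shrinkage estimators beyond normality.

\section{A Method for Combining Sample Averages}\label{sec:method}

Suppose that $\tu,\tb$ are the averages of pairs $(X_i,Y_i)$, $1\le i\le n$. In Example~\ref{ex:rare}, one observation determines both the error of $\tu$ and the correction applied to it. We prevent this by limiting the influence of each observation on the correction, while leaving $\tu$ itself unchanged.

Fix $L>0$ and $\eta\in(0,1]$, and put $\zeta=2L/(n\eta)$. Let $W_i$ be $X_i-Y_i$ clipped to $[-L,L]$, with average $\bar W$. Writing $\mathbb U[k_{ij}]=\frac{1}{n^2(n-1)}\sum_{i<j}k_{ij}$, define
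\[
\hat v=\mathbb U[(W_i-W_j)^2],\qquad
\hat c=\mathbb U[(X_i-X_j)(W_i-W_j)],\qquad
\hat q=\mathbb U[\min\{(X_i-X_j)^2,4L^2\}].
\]
Our regularized estimates of $\tau$, $S$ and $\sigma_u$ are
\begin{equation}\label{eq:reg}
\tilde\tau=\sqrt{\hat v+\zeta^2},\qquad \tilde S=\frac{\hat c}{\tilde\tau},\qquad
\tilde\sigma=\frac{\hat q}{\sqrt{\hat q+\zeta^2}}.
\end{equation}

\begin{definition}
Let $K\ge1$. A function $H(t,S,\sigma)$ on $\R^2\times[0,\infty)$ is \emph{$K$-regular} if it is twice continuously differentiable in $t$, each of $|H|$, $|\partial_tH|$, $|\partial_t^2H|$, $|t\,\partial_tH|$ is at most $K|S|$, and
\[
|H(t,S,\sigma)-H(t,S',\sigma')|\le K(|S-S'|+|\sigma-\sigma'|).
\]
The associated \emph{clipped estimator} is
\begin{equation}\label{eq:clipped}
\hat\theta_H=\tu-\E_\xi\Big[H\Big(\frac{\bar W+\zeta\xi}{\tilde\tau},\tilde S,\tilde\sigma\Big)\Big],
\end{equation}
where the expectation is only over a standard normal $\xi$ independent of the data.
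\end{definition}

Regularization adds $\zeta^2$ to the estimated variance of $\bar W$. The term $\zeta\xi$ adds the same amount to its actual variance, so that the first argument of $H$ stays correctly standardized.

\section{Sharp Bounds on Worst-Case Performance}

We begin with the reference estimator, under the assumptions of \citet{Oberst}. Proofs are deferred to Appendix~\ref{app:proofs}.

\begin{assumption}[Unbiasedness and non-degeneracy]\label{as:basic}
We have $\E[\tu]=\tz$, $0<\sigma_u,\tau<\infty$, and $\hat\tau>0$ almost surely.
\end{assumption}

Write $\delta_x=1-2x-x^2$ and $\mathcal D=\{(x,\ell):x>0,\ \ell>1,\ \ell\delta_x\ge1\}$. Define
\begin{equation}\label{eq:V}
V(r)=1+\inf_{(x,\ell)\in\mathcal D}\Big\{r^2A(x,\ell)+\frac{1-r^2}{\ell-1}\Big\},\qquad
A(x,\ell)=\frac{1-2x}{4}\Big(\ell+\frac{(2-\ell x)^2}{\ell\delta_x-1+2x}\Big).
\end{equation}

\begin{theorem}[Sharp bound on MSE]\label{thm:sharp}
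Let Assumption~\ref{as:basic} hold.
\begin{enumerate}
\item[(a)] If the covariance matrix is known, then $\rMSE(\tref)\le V(r)$. For every covariance matrix, $V(r)$ equals the supremum of $\rMSE(\tref)$ over all biases and all distributions with that covariance. Distributions on three points suffice to approach it.
\item[(b)] If the covariance matrix is estimated, then for every $\alpha\in[0,1]$,
\[
\|\tref-\tz\|\le\sigma_u\big(1-\alpha+\alpha\sqrt{V(r)}\big)+\frac12\|\hat S-\alpha S\|
+\frac{\alpha|S|}{4}\,\big\|\min\{|\log(\hat\tau/\tau)|,2\}\big\| .
\]
\end{enumerate}
\end{theorem}

Taking $\alpha=0$ in (b) recovers \eqref{eq:old}. Taking $\alpha=1$ gives the sharp constant, plus terms that vanish with the estimation error. Every point of $\mathcal D$ gives an explicit upper bound on $V$, which leads to the following.

\begin{corollary}[Universal constant]\label{cor:const}
For all $r\in[0,1]$, we have $V(r)\le\min\{1+r/\sqrt2,\ 1.40426\}$. Moreover, $V(1)>1.40424$.
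\end{corollary}

In particular, $V(r)<(1+r/2)^2$ for all $r>0$. For uncorrelated estimators of equal variance, $r^2=1/2$. The choice $x=0.35$, $\ell=1/\delta_x$ then gives $V(r)<1.32$, where \eqref{eq:old} gives $1.83$.

We now turn to the best guarantee available from any estimator, when nothing is known about the variances.

\begin{assumption}[Sample averages]\label{as:iid}
The estimators $\tu,\tb$ are the averages of $n\ge2$ iid copies of a pair $(X,Y)$ with $\E[X]=\tz$ and $0<\var(X)<\infty$.
\end{assumption}

No condition is placed on $Y$ or on its dependence with $X$. We call an estimator \emph{equivariant} if adding a constant to all the $X_i$ and $Y_i$ adds the same constant to the estimate.

\begin{theorem}[Optimal trade-off without normality]\label{thm:optimal}
For every $\kappa>0$ there are equivariant estimators $\hat\theta_n$, depending only on $\kappa$ and the data, with the following two properties.
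\begin{enumerate}
\item[(a)] For every $n\ge2$ and every distribution satisfying Assumption~\ref{as:iid},
\[
\E[(\hat\theta_n-\tz)^2]\le(1+\kappa)\,\sigma_u^2 .
\]
\item[(b)] For every such distribution with $\E[Y]=\tz$, $\E[(X-Y)^2\log(1+|X-Y|)]<\infty$, $\tau>0$ and $r>0$,
\[
\limsup_{n\to\infty}\ \rMSE(\hat\theta_n)\le 1-r^2G(\kappa/r^2).
\]
\end{enumerate}
The value in (b) is optimal:
\begin{enumerate}
\item[(c)] Fix $n$ and a covariance matrix with $\tau,r>0$. Suppose that an equivariant estimator, which may use this matrix, satisfies the bound in (a) for all normal distributions with this covariance. Then its relative MSE on those with zero bias is at least $1-r^2G(\kappa/r^2)$.
\end{enumerate}
\end{theorem}

For a concrete comparison, take $\kappa=1/5$. Since $G$ is non-decreasing, \eqref{eq:numbers} and Example~\ref{ex:rare} give the following.
\begin{center}
\begin{tabular}{lcc}
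\hline
Estimator & Worst-case rMSE, every $n$ & Limiting rMSE at zero bias\\
\hline
Reference, with sample covariances & $2.25$ & $1-(0.5329\ldots)\,r^2$\\
Theorem~\ref{thm:optimal}, with $\kappa=1/5$ & at most $1.2$ & at most $1-0.537\,r^2$\\
\hline
\end{tabular}
\end{center}

Part (a) can also be applied conditionally on external data, provided that the pairs are conditionally iid and $X$ has conditional mean $\tz$. It therefore covers an arbitrary independent observational estimate in Example~\ref{ex:trial} (take $Y_i=\tb$), and an arbitrary externally fitted surrogate in Example~\ref{ex:surrogate}.

Theorem~\ref{thm:optimal} rests on a finite-sample comparison between the clipped estimator and the normal performance curve, valid at every bias. Let $v,c,q$ be the expectations of $\hat v,\hat c,\hat q$, and define $\tau_*,S_*,\sigma_*$ by substituting them in \eqref{eq:reg}. Put $r_*=S_*/\sigma_u$ and $b_*=\E[W_1]/\tau_*$. Since $v=\var(\bar W)$, $c=\cov(\tu,\bar W)$ and $0<q\le\sigma_u^2$, we have $|r_*|\le1$ and $0<\sigma_*\le\sigma_u$.

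\begin{proposition}[Comparison with the normal curve]\label{prop:transfer}
Let Assumption~\ref{as:iid} hold, let $H$ be $K$-regular, and write $H(t,S_*,\sigma_*)=S_*g_*(t)$, with $g_*=0$ if $S_*=0$. Then for every $L>0$ and $\eta\in(0,1]$,
\[
\rMSE(\hat\theta_H)\le1+r_*^2\,\Delta_{g_*}(b_*)+33K^2\eta .
\]
\end{proposition}

The remainder does not depend on $n$, on $L$ or on the distribution. A poor choice of $L$ can reduce the gain, but it cannot damage the guarantee.

Our last result explains why Assumption~\ref{as:iid} cannot be replaced by knowledge of the covariance matrix.

\begin{proposition}[Cost of a gain without sampling structure]\label{prop:rate}
Fix a known covariance matrix with $\tau,r>0$. For a rule $g$, let $\mathcal E(g)$ be the supremum of $\rMSE(\tu-Sg(D/\tau))-1$ over all biases and distributions with this covariance and $\E[\tu]=\tz$. Let $\mathcal G(g)=-r^2\Delta_g(0)$ be its gain at zero bias under normality. Then
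\[
\inf_{g:\ \mathcal G(g)>0}\ \frac{\mathcal E(g)}{\mathcal G(g)}=\frac{1-r}{2r}.
\]
\end{proposition}

For $r<1$ and a small budget $\kappa$, such rules can therefore gain only $O(\kappa)$. By \eqref{eq:numbers}, the estimator of Theorem~\ref{thm:optimal} has a limiting gain of order at least $\sqrt\kappa$.

\section{Discussion}

For the reference estimator, dropping normality raises the worst-case factor from about $1.25$ to $1.4042\ldots$, and estimating the variances then raises it to $2.25$. For sample averages, both increases can be avoided. A guarantee for all distributions and all sample sizes costs nothing in limiting gain, compared with the same guarantee in the normal model.

The gain in Theorem~\ref{thm:optimal}(b) is asymptotic, and our tuning is designed for weak moment conditions rather than fast convergence. The estimator may therefore stay close to $\tu$ at practical sample sizes. We have not determined the best rate of convergence, or whether the logarithmic factor in the moment condition can be removed.

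\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Minor Claims}\label{app:minor}

We verify \eqref{eq:numbers}. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $f=1/(1+Z^2)$. A standard integral gives $\E f=\bar\Phi(1)/\varphi(1)\approx0.65568$. Stein's identity $\E[Zg_0(Z)]=\E[g_0'(Z)]$ reads $1-\E f=2\E f^2-\E f$, so $\E f^2=1/2$. As $g_0(Z)^2=f-f^2$, we get $-\Delta_{g_0}(0)=5/2-3\E f=0.5329\ldots$.

Next, let $\psi_\lambda(t)$ be $t$ clipped to $[-\lambda,\lambda]$, which is the rule behind soft-thresholding. It is non-decreasing, so $\E[Z\psi_\lambda(b+Z)]\ge0$ and $\Delta_{\psi_\lambda}\le\lambda^2$. Hence
\[
G(\lambda^2)\ge-\Delta_{\psi_\lambda}(0)=1-2(1+\lambda^2)\bar\Phi(\lambda)+2\lambda\varphi(\lambda).
\]
The right side is approximately $0.5372$ at $\lambda^2=1/5$, and is $4\varphi(0)\lambda+O(\lambda^2)$ as $\lambda\to0$.

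\subsection{Proofs of Main Results}

When the covariance is known, we standardize by $U=(\tu-\tz)/\sigma_u$ and $T=D/\tau$. If $S<0$, we replace $T$ by $-T$ and $g(t)$ by $-g(-t)$, which changes neither $g_0$ nor $\Delta_g(0)$. The relative MSE of a rule is then $\|U-rg(T)\|^2$, and the only constraints on $(U,T)$ are
\begin{equation}\label{eq:moments}
\E U=0,\qquad \var(U)=\var(T)=1,\qquad\cov(U,T)=r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part (a) is trivial for $r=0$, so let $r>0$ and put $a=\sqrt{1-r^2}/r$. For real $b,\gamma,\phi$, define
\begin{gather*}
m=1-\phi-b\gamma,\qquad N=\phi(1-\phi)-\gamma^2-m^2-(\gamma-b\phi)^2,\\
F=\gamma^2+(1-m)^2+(a+\sqrt N)^2\qquad(\text{when }N\ge0).
\end{gather*}
The following lemma gives the exact worst case at each value of the bias.

\begin{lemma}\label{lem:moments}
For each $b$, the supremum of $\|U-rg_0(T)\|^2$ subject to \eqref{eq:moments} and $\E T=b$ equals $r^2\max\{F:(\gamma,\phi)\in\R^2,\ N\ge0\}$. The supremum is unchanged if $(U,T)$ is restricted to three points.
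\end{lemma}

We prove the lemma in Appendix~\ref{app:lemmas}. It remains to show that the maximum of $F$ over all $(b,\gamma,\phi)$ with $N\ge0$ is $V(r)/r^2$.

\textbf{Upper bound.} Regarding $\phi,m,\nu$ as free variables, put
\[
P=\phi(1-\phi-m),\qquad Q_x=\phi(1-\phi)-2xP-m^2-\nu^2,\qquad
\Lambda_{x,\ell}=(1-m)^2+(a+\nu)^2+\ell Q_x .
\]
When $m=1-\phi-b\gamma$, we have $P=b\gamma\phi$, and expanding gives the identity
\begin{equation}\label{eq:identity}
Q_x=(N-\nu^2)+\delta_x\gamma^2+\big((1+x)\gamma-b\phi\big)^2 .
\end{equation}
With $\nu=\sqrt N$ and $(x,\ell)\in\mathcal D$, it follows that $\ell Q_x\ge\gamma^2$, and so $F\le\Lambda_{x,\ell}$.

We now maximize $\Lambda_{x,\ell}$ over $(\phi,m,\nu)\in\R^3$. On $\mathcal D$ we have $x<\sqrt2-1<1/2$, so the maximizing $\phi$ is
\begin{equation}\label{eq:phi}
\phi=\frac12+\frac{xm}{1-2x}.
\end{equation}
Substituting this value leaves
\[
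1+\frac{\ell(1-2x)}4-(2-\ell x)m-\frac{\ell\delta_x-1+2x}{1-2x}\,m^2+(a+\nu)^2-\ell\nu^2 .
\]
This is strictly concave in $(m,\nu)$. The maximizer is therefore unique, has $\nu=a/(\ell-1)\ge0$, and gives the value
\[
M(x,\ell)=1+A(x,\ell)+\frac{a^2\ell}{\ell-1}.
\]
By \eqref{eq:V}, $r^2\inf_{\mathcal D}M=V(r)$, which proves the upper bound.

\textbf{Sharpness.} The maximizer of $\Lambda_{x,\ell}$ depends smoothly on $(x,\ell)$. Hence $\partial_\ell M=Q_x$ and $\partial_xM=-2\ell P$, with the right sides evaluated at that maximizer. The same formulas hold on the ray $x=0$, $\ell>1$.

The function $M$ tends to infinity as $\ell\to\infty$ and as $(x,\ell)\to(0,1)$, so it attains a minimum on the union of $\mathcal D$ and this ray. On the ray, $\phi=1/2$ and $m=-1/(\ell-1)$, so $P>0$ and $\partial_xM<0$. The minimum is thus attained at some $(x,\ell)\in\mathcal D$.

The constraint $\ell\delta_x\ge1$ has non-zero gradient there. The Karush--Kuhn--Tucker conditions give $\Gamma\ge0$ with $\nabla M=\Gamma\,\nabla(\ell\delta_x)$ and $\Gamma(\ell\delta_x-1)=0$. At the corresponding maximizer $(\phi,m,\nu)$, they read
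\begin{equation}\label{eq:kkt}
Q_x=\delta_x\Gamma,\qquad P=(1+x)\Gamma,\qquad \ell Q_x=\Gamma .
\end{equation}
Set $\gamma=\sqrt\Gamma$. We claim that some $b$ satisfies both $m=1-\phi-b\gamma$ and $b\phi=(1+x)\gamma$. If $\Gamma>0$, take $b=(1-\phi-m)/\gamma$, so that $b\phi=P/\gamma=(1+x)\gamma$. If $\Gamma=0$, then $P=Q_x=0$. In this case $\phi\ne0$, because $\phi=0$ would force $m=0$ and contradict \eqref{eq:phi}. So $m=1-\phi$, and $b=0$ works.

For this $b$, equations \eqref{eq:identity} and \eqref{eq:kkt} give $N=\nu^2$ and $F=\Lambda_{x,\ell}=M(x,\ell)$. This proves (a).

\textbf{Estimated covariance.} By \eqref{eq:ref},
\begin{align*}
\tref-\tz={}&(1-\alpha)(\tu-\tz)+\alpha\big(\tu-Sg_0(D/\tau)-\tz\big)\\
&-(\hat S-\alpha S)\,g_0(D/\hat\tau)-\alpha S\big(g_0(D/\hat\tau)-g_0(D/\tau)\big).
\end{align*}
We have $|g_0|\le1/2$. Also $|tg_0'(t)|\le1/4$, since $tg_0'(t)=\frac14\sin4\vartheta$ for $t=\tan\vartheta$. The two values of $g_0$ in the last term have the same sign, so they differ by at most $\frac14\min\{|\log(\hat\tau/\tau)|,2\}$. Part (a) and the triangle inequality give (b).
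\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Take $x=0.338$ and $\ell=1/\delta_x=1/0.209756$. Then $A=0.404257\ldots$ and $1/(\ell-1)<0.27$, so $V(r)<1.40426$ for all $r$. This also gives $V(r)\le1+r/\sqrt2$ when $r\ge0.8$.

For $0<r<0.8$, take $x=1/3$ and $\ell=1+2\sqrt2/r>9/2$. Then $(x,\ell)\in\mathcal D$ and
\[
A(1/3,\ell)=\frac{\ell^2-5\ell+12}{4(2\ell-3)}\le\frac{\ell-1}{8},\qquad\text{so}\qquad
V(r)\le1+\frac{r^2(\ell-1)}8+\frac1{\ell-1}=1+\frac r{\sqrt2}.
\]
For the lower bound, let $T=3.7$ with probability $p=\frac12(1-\sqrt{1-4/2.65^2})$ and $T=1.05$ otherwise. With $U=T-\E T$, \eqref{eq:moments} holds for $r=1$, and
\[
\|U-g_0(T)\|^2=1+2\,\frac{g_0(1.05)-g_0(3.7)}{2.65}+(1-p)g_0(1.05)^2+p\,g_0(3.7)^2\approx1.404242 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
By Jensen's inequality, it suffices to bound the MSE of \eqref{eq:clipped} with $\xi$ drawn at random instead of averaged out. In this proof, put
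\[
U=\frac{\tu-\tz}{\sigma_u},\qquad T=\frac{\bar W+\zeta\xi}{\tau_*},\qquad h(t)=\frac{H(t,S_*,\sigma_*)}{\sigma_u}=r_*g_*(t).
\]
Then $\E T=b_*$, $\var(T)=1$ and $\cov(U,T)=r_*$. Also $|h|,|h'|,|h''|\le K$.

\textbf{Replacing the estimated variances.} A U-statistic of order two with kernel $k$ has variance at most $(2/n)\E[k^2]$ \citep{Hoeffding}. Hence $\var(\mathbb U[k_{ij}])\le\E[k_{12}^2]/(2n^3)$. Since $|W_1-W_2|\le2L$ and $2L/n=\eta\zeta$, we obtain
\[
\|\hat v-v\|\le\eta\zeta\sqrt v,\qquad\|\hat c-c\|\le\eta\zeta\sigma_u,\qquad\|\hat q-q\|\le\eta\zeta\sigma_u .
\]
We have $\tilde\tau\ge\zeta$, and $|\log(y/z)|\le|y-z|/\sqrt{yz}$ for $y,z>0$. Therefore
\[
\Big|\frac1{\tilde\tau}-\frac1{\tau_*}\Big|\le\frac{|\hat v-v|}{\zeta\tau_*^2},\qquad
\Big|\log\frac{\tilde\tau}{\tau_*}\Big|\le\frac{|\hat v-v|}{2\zeta\tau_*}.
\]
Moreover, $|c|\le\sigma_u\sqrt v$ and $v\le\tau_*^2$, and $y\mapsto y/\sqrt{y+\zeta^2}$ is $(1/\zeta)$-Lipschitz on $[0,\infty)$. Together these give
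\[
\|\tilde S-S_*\|\le2\eta\sigma_u,\qquad\|\tilde\sigma-\sigma_*\|\le\eta\sigma_u,\qquad\|\log(\tilde\tau/\tau_*)\|\le\eta/2 .
\]
The Lipschitz condition on $H$ and the bound on $t\,\partial_tH$ now yield
\[
\big\|H(T\tau_*/\tilde\tau,\tilde S,\tilde\sigma)-\sigma_uh(T)\big\|\le\tfrac72K\eta\,\sigma_u .
\]
Since $\|U-h(T)\|\le2K$ and $\eta\le1$, it follows that
\begin{equation}\label{eq:step1}
\rMSE(\hat\theta_H)\le\|U-h(T)\|^2+27K^2\eta .
\end{equation}

\textbf{An approximate Stein identity.} Put $u_i=(X_i-\tz)/(n\sigma_u)$, $z_i=(W_i-\E W_i)/(n\tau_*)$ and $T_i=T-z_i$. Then $T_i$ is independent of $(u_i,z_i)$. The variable $z_i$ is centered and lies in an interval of length at most $\eta$, so $|z_i|\le\eta$ and $\E|z_i|\le\eta/2$. As $\E[u_ih(T_i)]=0$, Taylor's theorem gives
\[
\big|\E[u_ih(T)]-\E[u_iz_i]\,\E[h'(T_i)]\big|\le\tfrac12K\eta\,\E|u_iz_i|,\qquad
\big|\E[h'(T_i)]-\E[h'(T)]\big|\le\tfrac12K\eta .
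\]
We have $\sum_i\E[u_iz_i]=r_*$, and $\sum_i\E|u_iz_i|\le1$ by Cauchy--Schwarz. Summing over $i$ shows that $|\E[Uh(T)]-r_*\E[h'(T)]|\le K\eta$. With $\Psi=h^2-2r_*h'$, this gives
\begin{equation}\label{eq:step2}
\|U-h(T)\|^2\le1+\E[\Psi(T)]+2K\eta .
\end{equation}

\textbf{Normal approximation.} For independent centered variables $z_i$ with total variance $\omega^2>0$, the $1$-Wasserstein distance between $\sum_iz_i$ and $\omega Z$ is at most $\omega^{-2}\sum_i\E|z_i|^3$ \citep{Goldstein}. Here that distance is at most $\eta$, and it is zero if $\omega=0$. Adding the independent term $b_*+\zeta\xi/\tau_*$ shows that $T$ is within distance $\eta$ of $b_*+Z$. The function $\Psi$ is $4K^2$-Lipschitz, so
\[
\E[\Psi(T)]\le\E[\Psi(b_*+Z)]+4K^2\eta=r_*^2\Delta_{g_*}(b_*)+4K^2\eta,
\]
where the equality is Stein's identity. Combining this with \eqref{eq:step1} and \eqref{eq:step2} proves the claim.
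\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For each $b$, the map $g\mapsto\Delta_g(b)$ is convex and vanishes at $g=0$. In particular, $G$ is concave. Since $0\le G\le1$, it is continuous on $(0,\infty)$. We also use the following lemma, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:smooth}
Let $k>0$. The curves $\Delta_g$ satisfying $\Delta_g\le k$ have a common Lipschitz constant. The supremum defining $G(k)$ is unchanged if $g$ is required to be smooth and compactly supported.
\end{lemma}

\textbf{Construction.} The best rule depends on $r$, so we interpolate between rules on a grid. Fix $\epsilon\in(0,1)$, put $y_j=2(1+\epsilon)^{-j}$ for $j\in\mathbb Z$, and choose $j_0$ with $y_{j_0}\le\epsilon$. For $0\le j\le j_0$, let $w_j$ be the piecewise linear hat function with support $[y_{j+1},y_{j-1}]$ and $w_j(y_j)=1$. Then $\sum_jw_j\le1$, with equality on $[\epsilon,2]$. By Lemma~\ref{lem:smooth}, there are smooth, compactly supported rules $g^{(j)}$ with
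\begin{equation}\label{eq:grid}
\Delta_{g^{(j)}}\le\kappa/y_{j-1}^2,\qquad\Delta_{g^{(j)}}(0)\le-G(\kappa/y_{j-1}^2)+\epsilon .
\end{equation}
Define $H_\epsilon(t,S,0)=0$ and, for $\sigma>0$,
\[
H_\epsilon(t,S,\sigma)=S\sum_{j=0}^{j_0}w_j(|S|/\sigma)\,g^{(j)}(t).
\]
Each map $(S,\sigma)\mapsto Sw_j(|S|/\sigma)$ is continuous up to $\sigma=0$. With $y=|S|/\sigma$, its partial derivatives are $w_j(y)+yw_j'(y)$ and $\pm y^2w_j'(y)$ away from finitely many rays, and these are bounded. So $H_\epsilon$ is $K_\epsilon$-regular for some $K_\epsilon$ depending only on $\kappa$ and $\epsilon$.

Use the tuning parameters $L_n=\sqrt n/\log n$ and $\eta_n=\min\{1,(\log n)^{-1/2}\}$. Let $\epsilon_n\to0$ so slowly that $e_n=33K_{\epsilon_n}^2\eta_n\to0$. Our estimator is
\[
\hat\theta_n=(1-a_n)\tu+a_n\hat\theta_{H_{\epsilon_n}},\qquad a_n=\frac{\kappa}{\kappa+e_n}.
\]
It is equivariant, because $\bar W,\hat v,\hat c,\hat q$ are unchanged by a common shift. Put $y_*=|S_*|/\sigma_*$, so that $y_*\ge|r_*|$. Proposition~\ref{prop:transfer} and convexity give
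\begin{equation}\label{eq:master}
\rMSE(\hat\theta_n)\le1+a_n\Big(r_*^2\sum_jw_j(y_*)\,\Delta_{g^{(j)}}(b_*)+e_n\Big).
\end{equation}

\textbf{Part (a).} If $w_j(y_*)>0$, then $|r_*|\le y_*\le y_{j-1}$, so $r_*^2\Delta_{g^{(j)}}\le\kappa$ by \eqref{eq:grid}. The right side of \eqref{eq:master} is therefore at most $1+a_n(\kappa+e_n)=1+\kappa$.

\textbf{Part (b).} We have $L_n\to\infty$ and $n\zeta^2=4/\log n\to0$ for $n\ge3$. By dominated convergence,
\[
nv\to\var(X-Y),\qquad nc\to\cov(X,X-Y),\qquad nq\to\var(X).
\]
Hence $|r_*|\to r$ and $y_*\to r$. Write $B=|X-Y|$. Since $\E[X-Y]=0$,
\[
\sqrt n\,|\E W_1|\le\sqrt n\,\E[B;B>L_n]\le\frac{\sqrt n}{L_n\log(1+L_n)}\,\E[B^2\log(1+B);B>L_n]\longrightarrow0,
\]
because the fraction is bounded. Thus $b_*\to0$.

For large $n$, the weights $w_j(y_*)$ sum to one. Every index with positive weight satisfies $y_*\le y_{j-1}\le(1+\epsilon_n)^2y_*$, and so eventually $\Delta_{g^{(j)}}\le2\kappa/r^2$. By Lemma~\ref{lem:smooth}, \eqref{eq:grid} and the continuity of $G$, we have $\Delta_{g^{(j)}}(b_*)\le-G(\kappa/r^2)+o(1)$ uniformly over these indices. Since $e_n\to0$ and $a_n\to1$, \eqref{eq:master} gives (b).

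\textbf{Part (c).} For normal data, the residuals $(X_i-\tu,Y_i-\tb)_{i\le n}$ are independent of $(\tu,\tb)$, and their distribution does not depend on the means. Averaging the estimator over them does not increase its MSE, and gives an equivariant function of $(\tu,\tb)$. As $S\ne0$, this function has the form $\tu-Sg(D/\tau)$. By \eqref{eq:normal}, $\Delta_g\le\kappa/r^2$. Hence $\Delta_g(0)\ge-G(\kappa/r^2)$, and \eqref{eq:normal} at $b=0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Write $h=rg$, and let $\Sigma$ be the covariance matrix in \eqref{eq:moments}. Then
\[
\mathcal E(g)=\sup\E[h(T)^2-2Uh(T)],\qquad\mathcal G(g)=2r\,\E[Zh(Z)]-\E[h(Z)^2].
\]

\textbf{Lower bound.} Assume that $\mathcal E(g)<\infty$. An equal mixture of the point $(0,t)$ and the normal distribution $\mathcal N((0,t),2\Sigma)$ satisfies \eqref{eq:moments} and has relative MSE at least $h(t)^2/2$. So $h$ is bounded.

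Put $\beta^2=(1-r)/2$, and let $C$ be the covariance matrix of $(-\beta Z,b+\beta Z)$. All entries of $\Sigma-C$ equal $(1+r)/2$, so this matrix is positive semidefinite. Mix the law of $(-\beta Z,b+\beta Z)$ with $\mathcal N((0,b),C+(\Sigma-C)/\epsilon)$, giving the latter weight $\epsilon$. The mixture satisfies \eqref{eq:moments}, and its second component contributes $O(\sqrt\epsilon)$ to $\E[h(T)^2-2Uh(T)]$. Letting $\epsilon\to0$ gives, for every $b$,
\[
\mathcal E(g)\ge\E\big[h(b+\beta Z)^2+2\beta Z\,h(b+\beta Z)\big].
\]
Now average over an independent $b\sim\mathcal N(0,1-\beta^2)$. Then $T=b+\beta Z$ is standard normal and $\E[Z\mid T]=\beta T$, so
\[
\mathcal E(g)\ge(1-r)\,\E[Zh(Z)]\ge\frac{1-r}{2r}\,\mathcal G(g).
\]

\textbf{Upper bound.} Take $h=k\psi_\lambda$ with $k>0$ and $\psi_\lambda$ as in Appendix~\ref{app:minor}. The function $h(t)-kt/2$ is $(k/2)$-Lipschitz, so $h(T)-kT/2$ has standard deviation at most $k/2$. Hence
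\[
-2\E[Uh(T)]=-kr-2\E[U(h(T)-kT/2)]\le k(1-r).
\]
Thus $\mathcal E(g)\le k(1-r)+k^2\lambda^2$, while $\mathcal G(g)\ge2rk\Pr(|Z|\le\lambda)-k^2$. Let $k\to0$ and then $\lambda\to\infty$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:moments} and~\ref{lem:smooth}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Given $(U,T)$, put $f=1/(1+T^2)$, $g=g_0(T)$, $\phi=\E f$ and $\gamma=\E g$. The identities $Tf=g$, $Tg=1-f$ and $g^2=f-f^2$ give
\[
\cov(T,f)=\gamma-b\phi,\qquad\cov(T,g)=m,\qquad
\E g^2=\phi(1-\phi)-\var(f)\le\phi(1-\phi)-(\gamma-b\phi)^2,
\]
where the inequality is Cauchy--Schwarz. Decompose $g=\gamma+m(T-b)+R$ and $U=r(T-b)+U'$, with $R$ and $U'$ orthogonal to $1$ and $T$. Then $\|R\|^2=\E g^2-\gamma^2-m^2\le N$ and $\|U'\|=ra$. Hence $N\ge0$ and
\[
\|U-rg\|^2=r^2\gamma^2+r^2(1-m)^2+\|U'-rR\|^2\le r^2F .
\]

For the converse, expand $N=-1+3\phi+2b\gamma-(2+b^2)(\gamma^2+\phi^2)$. Its maximum is $1/(8+4b^2)>0$, so $\{N\ge0\}$ is a disc of positive radius. By continuity, it suffices to attain $r^2F$ at the points with $N>0$ and $\gamma\ne b\phi$, which are dense in this disc. At such a point, the vectors
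\[
\mathbf e=(1,0,0),\qquad\mathbf f=(\phi,\gamma-b\phi,0),\qquad\mathbf g=(\gamma,m,\sqrt N)
\]
form a basis of $\R^3$. Define a linear map $J$ by $J\mathbf e=(b,1,0)$, $J\mathbf f=\mathbf g$ and $J\mathbf g=\mathbf e-\mathbf f$. It is symmetric, because
\[
\langle J\mathbf e,\mathbf f\rangle=\gamma=\langle\mathbf e,J\mathbf f\rangle,\quad
\langle J\mathbf e,\mathbf g\rangle=1-\phi=\langle\mathbf e,J\mathbf g\rangle,\quad
\langle J\mathbf f,\mathbf g\rangle=|\mathbf g|^2=\phi-|\mathbf f|^2=\langle\mathbf f,J\mathbf g\rangle .
\]
Also $(I+J^2)\mathbf f=\mathbf e$, so $\mathbf f=(I+J^2)^{-1}\mathbf e$ and $\mathbf g=g_0(J)\mathbf e$.

Let $\mathbf v_1,\mathbf v_2,\mathbf v_3$ be orthonormal eigenvectors of $J$. None is orthogonal to $\mathbf e$, since it would then be orthogonal to $\mathbf f$ and $\mathbf g$ as well. Give the point $i\in\{1,2,3\}$ probability $\langle\mathbf e,\mathbf v_i\rangle^2$, and map each vector $\mathbf y$ to the random variable $i\mapsto\langle\mathbf y,\mathbf v_i\rangle/\langle\mathbf e,\mathbf v_i\rangle$. This map is an isometry. It sends $\mathbf e$ to $1$, sends $J\mathbf e$ to the variable $T$ whose values are the eigenvalues of $J$, and sends $\mathbf g$ to $g_0(T)$. Let $U$ be the image of $(0,r,-ra)$. Then \eqref{eq:moments} holds, $\E T=b$, and $\|U-rg_0(T)\|^2=r^2F$.
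\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
If $\Delta_g\le k$, then $\|g(b+Z)\|\le1+\sqrt{1+k}$ for all $b$. The integral of $g^2$ over any unit interval is therefore bounded in terms of $k$ alone. This justifies differentiating
\[
\Delta_g(b)=\int\big(g(t)^2-2(t-b)g(t)\big)\varphi(t-b)\,dt
\]
under the integral sign. Summing over unit intervals bounds the derivative by a constant $C_k$.

Let $\bar g=g*p$, where $p$ is a smooth probability density supported in $[-\epsilon,\epsilon]$. Then $\bar g$ is smooth and bounded. Jensen's inequality gives $\Delta_{\bar g}\le\Delta_g*p$, so $\Delta_{\bar g}\le k$ and $\Delta_{\bar g}(0)\le\Delta_g(0)+C_k\epsilon$.

Next, take a smooth, compactly supported $\chi:\R\to[0,1]$ with $\chi(0)=1$, and put $\bar g_R(t)=\chi(t/R)\bar g(t)$. Uniformly in $b$, we have $\|\bar g_R(b+Z)-\chi(b/R)\bar g(b+Z)\|=O(1/R)$. By convexity, there is a constant $C$, independent of $b$ and $R\ge1$, such that
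\[
\Delta_{\bar g_R}(b)\le\chi(b/R)\,\Delta_{\bar g}(b)+C/R\le k+C/R .
\]
With $\alpha=k/(k+C/R)$, the rule $\alpha\bar g_R$ satisfies $\Delta_{\alpha\bar g_R}\le k$ and $\Delta_{\alpha\bar g_R}(0)\le\alpha(\Delta_g(0)+C_k\epsilon+C/R)$. Let $R\to\infty$ and then $\epsilon\to0$.
\end{proof}

\end{document}
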